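# Approximating Exemplar Models of Categorization by Feature Matching Models of Polylogarithmic Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Exemplar theories hold that a novel case is rated by its summed similarity to stored instances (Medin & Schaffer, 1978; Nosofsky, 1986). Feature matching theories hold that it is rated by the features, and combinations of features, that it shares with a single prototype. Danks (2004) gave both a probabilistic reading: second-order feature matching models are Markov random fields, and exemplar models describe noisy measurements of the stored instances. He went on to suggest that a learner may begin with exemplars and later replace them with a correlation structure.

That suggestion, like any attempt to tell the theories apart, depends on a quantitative question. How large must the feature combinations be if a single prototype is to do the work of $r$ exemplars? Combinations of all $m$ features can represent any positive ratings. Since the identity of an exemplar is a hidden variable on which every feature depends, one might expect the necessary size to grow with $m$, or at least in proportion to $r$.

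We show that, for binary features, neither happens. Every exemplar model is within Kullback–Leibler divergence $\varepsilon$ of a feature matching model whose combinations have size polynomial in $\log(r/\varepsilon)$. This holds for any number of features, any exemplars, any weights, and any attention parameters shared by the exemplars. We also show that logarithmic size is necessary, and that the result fails for general mixtures, for causal models with few parents, and for approximation that is uniform over cases.

The closest earlier result concerns the noiseless limit. Kahle (2010) proved that every distribution supported on fewer than $2^D$ points is a limit of log-linear models of order $D$. His argument rests on the size of the support, and any noise makes the support full. For Gaussian mixtures, Gatmiry, Kelner, & Lee (2024) approximate the gradient of the log-density by *piecewise* polynomials of polylogarithmic degree, whereas a feature matching model requires one polynomial. Chandrasekaran, *et al*. (2026) obtain single low-degree approximations under rapid mixing conditions, which exclude widely separated exemplars. Montúfar (2013) and Johndrow, Bhattacharya, & Dunson (2017) study the reverse translation, from log-linear models to mixtures.

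## 2. Exemplar Models and Feature Matching Models

A case is a vector $x\in\{-1,1\}^m$. Fix a prototype, and let $\delta(i)$ be 1 if $x$ agrees with it on feature $i$, and 0 otherwise. A *feature matching model of order $D$* is a similarity measure

$$S(x)=\prod_{1\le |T|\le D}(s_T)^{\,1-\prod_{i\in T}\delta(i)},$$

where $T$ ranges over sets of features. The models of Danks (2004) have $D=2$. As in his definition, we require only that $s_T>0$, so a combination may count for or against membership. Up to scale, these models are exactly the functions $e^{Q}$ with $Q$ a polynomial of degree at most $D$.

An *exemplar model* has exemplars $E_1,\dots,E_r\in\{-1,0,1\}^m$, weights $W_a>0$, and attention parameters $s_i>0$. Its similarity measure is

$$F(x)=\sum_{a=1}^r W_a\prod_{i:\,E_a(i)=-x_i}s_i .$$

The value 0 marks an undefined feature, so exemplar fragments are included. Normalizing $F$ gives Danks's noisy measurement distribution,

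$$P=\sum_a w_aP_a,\qquad P_a(x)=\prod_i\frac{1+\mu_iE_a(i)x_i}{2},\qquad \mu_i=\frac{1-s_i}{1+s_i},$$

for some probability vector $w$. Define the *distance* between two exemplars by

$$d(a,b)=\sum_{i:\,E_a(i)\ne E_b(i)}\mu_i^2 .$$

We write $\mathrm{KL}(P\|S)=\sum_xP(x)\log(P(x)/S(x))$, with $S$ normalized to sum to 1. Logarithms are natural, and the Appendix contains the proofs.

> **Theorem 1:** There is an absolute constant $C$ with the following property. For every exemplar model $P$ with $r\ge2$ exemplars or fragments, and every $0<\varepsilon\le 1/2$, there is a feature matching model $S$ of order at most $C\log^C(r/\varepsilon)$ such that $\mathrm{KL}(P\|S)\le\varepsilon$. If every two exemplars are at distance more than $\exp(C\log^3(r/\varepsilon))$, then order $C\log r$ suffices.

The difficulty is that exemplars may overlap at every scale, so they need not fall into clusters. A polynomial that fits near one exemplar can be enormous near another. The proof joins local approximations with a partition of unity that polynomials can reproduce accurately enough to cancel this growth. The construction uses a consequence of shared attention: the mean of the log-likelihood ratio between $a$ and $b$ is controlled by $d(a,b)$ even when the case comes from a distant third exemplar.

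The first corollary says that, up to $\varepsilon$, the structure of an exemplar model lies in its low-order correlations. In the language of Schneidman, *et al*. (2003), its connected information above order $D$ totals at most $\varepsilon$.

> **Corollary 1:** Let $D$ be the order given by Theorem 1. A distribution that has the same marginals as $P$ on all sets of at most $D$ features has entropy at most $\mathrm{Ent}(P)+\varepsilon$.

The second concerns behavior. Suppose that categories have exemplar measures $F_1,\dots,F_n$, each with at most $r\geq 2$ exemplars. On each trial, whatever happened earlier, case $x$ receives response $y$ with probability $F_y(x)/\sum_{y'}F_{y'}(x)$. Let $\bar P\propto\sum_yF_y$. Call an experiment *$K$-representative* if, given any history, the next case has a distribution bounded pointwise by $K\bar P$.

> **Corollary 2:** For $N,K\ge1$ and $0<\eta\le1/2$, there are suitably scaled feature matching models, of order at most $C\log^C(rNK/\eta^2)$, with the following property. Substituting them for the $F_y$ changes the distribution of the data in any $K$-representative experiment of $N$ trials by at most $\eta$ in total variation.

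## 3. Limits of the Approximation

The order in Theorem 1 cannot be reduced below a logarithm.

> **Theorem 2:** Let $k,N\ge1$.
>
> (i) For every $s\in(0,1)$, there are exemplar models with $2^k$ complete exemplars, arbitrarily far apart and with all $s_i=s$, such that $\mathrm{KL}(P\|S)\ge1/2$ for every $S$ of order $k$.
>
> (ii) There is an exemplar model with $N2^{k-1}$ fragments such that $\mathrm{KL}(P\|S)\ge e^{-9N}$ for every $S$ of order less than $kN$.

By (i), the second assertion of Theorem 1 is optimal up to a constant factor. By (ii) with $k=N$, the exponent in the first assertion must be at least 2.

Three natural variants of Theorem 1 are false. Let the *two-exemplar model* have the exemplars "all present" and "all absent," equal weights, and all $s_i$ equal to a fixed $s\in(0,1)$.

> **Theorem 3:** In each part, $c$ is a positive number that does not depend on $m$.
>
> (i) Fix $r\ge3$, and allow each exemplar its own attention parameters. Some model with $r$ exemplars then has $\mathrm{KL}(P\|S)\ge cm-\log r$ for every $S$ of order $r-2$.
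>
> (ii) Fix $k$. The two-exemplar model has $\mathrm{KL}(P\|B)\ge cm-\log2$ for every Bayes net $B$ over the features with at most $k$ parents per node.
>
> (iii) Fix $\gamma>0$. For large $m$, a feature matching model that agrees with the two-exemplar model within a factor $e^\gamma$ on *every* case has order at least $cm$.

## 4. Conclusion

The passage from exemplars to correlations that Danks proposed can always be made with arbitrarily little loss of information, using combinations of polylogarithmic size. Shared attention is essential to this, and a further passage to a sparse causal model over the same features need not be possible. For experimental design, Corollary 2 and Theorem 3(iii) point to cases that are very dissimilar to all the categories: the theories can be forced apart there even when they agree on representative cases.

These are results about rates of growth. The exponent produced by our proof is very large, and it gives no useful numerical bound for experiments with a handful of features. A model of order $D$ may also have on the order of $m^D$ parameters. We leave open the best exponent, and whether order $O(\log r)$ always suffices for fixed $\varepsilon$.

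## Appendix

### Proofs of Approximation Theorems

**Proof of Theorem 1:** We construct a low-degree polynomial that lies below $\log F$ everywhere and is close to it on average. Lemmas 1-8 do this when the parameters are not too extreme. Lemma 9 and the final argument remove that restriction.

*Notation.* Changing the signs of $\mu_i$ and all $E_a(i)$ where necessary, assume $0\le\mu_i<1$. Scale $F$ so that $F=2^mP$, and put

$$\lambda_a=\log(2^mP_a),\qquad \Lambda_a=\lambda_a+\log w_a,\qquad \pi_a=e^{\Lambda_a}/F .$$

Thus $\pi_a$ is the posterior probability of exemplar $a$. Let $\mathbb E_c$ be expectation under $P_c$, and let $\|f\|_q=\max_c(\mathbb E_c|f|^q)^{1/q}$. The *$P_b$-expansion* of $f$ is $\sum_T\hat f(T)\chi_T$, where $\chi_T$ is the product over $i\in T$ of the features standardized under $P_b$. The *weight* of $f$ in a range of degrees is the corresponding sum of the $\hat f(T)^2$.

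We use three standard facts (see O'Donnell, 2014, Chapters 4 and 9, for the last two).

- *Hoeffding.* If $X$ has a product law on the cube and $Z=X-\mathbb EX$, then $\mathbb Ee^{\langle u,Z\rangle}\le e^{|u|^2/2}$. Hence $\Pr(\langle u,Z\rangle\ge y)\le e^{-y^2/2|u|^2}$ for $y\ge0$.
- *Bonami.* Under the uniform law, a polynomial of degree $t$ has $L^q$ norm at most $(q-1)^{t/2}$ times its $L^2$ norm, for $q\ge2$.
- *Linial, Mansour, & Nisan (1993), from Håstad's switching lemma.* Under the uniform law, a CNF formula of width $\omega$ has weight $O(e^{-\Omega(t/\omega)})$ above degree $t$.

On a feature where $E_a$ and $E_b$ differ, the two laws have total variation distance at least $\mu_i/2$. Pinsker's inequality and the usual bound on Hellinger affinity therefore give

$$\mathbb E_a(\lambda_a-\lambda_b)\ge d(a,b)/2,\qquad \mathbb E_ae^{(\lambda_b-\lambda_a)/2}\le e^{-d(a,b)/8}.\tag{1}$$

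Call a model *$\ell$-moderate* if $w_a\ge e^{-\ell}$ and $1-\mu_i\ge e^{-\ell}$ for all $a,i$, and $\sum_i\mu_i^2\le e^\ell$. Then $r\le e^\ell$, and the model is also moderate for every larger $\ell$. Throughout, $\ell$ is an integer exceeding a large absolute constant, and all implied constants are absolute.

With $\theta_i=\operatorname{artanh}\mu_i$, we have

$$\lambda_a(x)=\sum_i\big(\theta_iE_a(i)x_i-E_a(i)^2\log\cosh\theta_i\big).$$

This function is affine, and $\log\cosh\theta_i\le\theta_i\mu_i$. In an $\ell$-moderate model $\theta_i\le\ell\mu_i$, so for all $a,b,c$,

$$|\nabla(\lambda_a-\lambda_b)|^2\le4\ell^2d(a,b),\qquad |\mathbb E_c(\lambda_a-\lambda_b)|\le3\ell\,d(a,b).\tag{2}$$

Likewise $|\nabla\lambda_a|^2\le\ell^2e^\ell$ and $|\mathbb E_c\lambda_a|\le2\ell e^\ell$. If $\mathcal G$ is the event that $|\lambda_a|\le e^{2\ell}$ for all $a$, it follows that

$$\|\lambda_a\|_8\le e^{2\ell},\qquad P_c(\text{not }\mathcal G)\le\exp(-e^\ell).\tag{3}$$

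**Lemma 1:** Let $h$ have degree at most $t$.

(a) If $h=\sum_Ua_U\prod_{i\in U}Z_i$ with $Z=X-\mathbb E_cX$, then $(\mathbb E_c|h|^q)^{1/q}\le(2\sqrt q)^t(\sum_Ua_U^2)^{1/2}$ for $q\ge2$.

(b) In an $\ell$-moderate model, $\|h\|_8\le e^{6\ell t}\,\mathbb E_b|h|$ for every $b$.

**Proof of Lemma 1:** Each $Z_i$ is a conditional mean of a variable uniform on $\{-2,2\}$, and these variables can be taken independent. Multilinearity, Jensen's inequality, and Bonami's inequality give (a).

For (b), write the $i$-th feature standardized under $P_b$ as $\alpha_i+\beta_iZ_i$, where $Z=X-\mathbb E_cX$. Then $\beta_i^2\le e^\ell$ and $|\alpha|^2\le4e^{2\ell}$. Substituting in the $P_b$-expansion and applying Cauchy–Schwarz gives

$$a_U^2\le e^{\ell t}(1+|\alpha|^2)^t\sum_{T\supseteq U}\hat h(T)^2 .$$

So $\sum_Ua_U^2\le(10e^{3\ell})^t\,\mathbb E_bh^2$, and (a) yields $\|h\|_8\le e^{2\ell t}(\mathbb E_bh^2)^{1/2}$. Combining this with Hölder's inequality $\mathbb E_bh^2\le(\mathbb E_b|h|)^{2/3}(\mathbb E_bh^4)^{1/3}$ gives $(\mathbb E_bh^2)^{1/2}\le e^{4\ell t}\mathbb E_b|h|$, and (b) follows. ■

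Let $H$ be the distribution function of $\sum_{j\ge1}U_j/(j(j+1))$, where the $U_j$ are independent and uniform on $[0,1]$. It is continuous, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$.

**Lemma 2:** For every large integer $R$, there is a polynomial $p$ of degree at most $R^{10}$ such that $H(Y)-p(Y)$ has $L^R$ norm at most $e^{-R}$ whenever $Y$ has $L^q$ norm at most $R\sqrt q$ for all $q\ge2$.

**Proof of Lemma 2:** The characteristic function $\varphi$ of this distribution satisfies

$$|\varphi(\xi)|\le\prod_j\min\{1,2j(j+1)/|\xi|\}\le2^{1-\sqrt{|\xi|/8}}.$$

By Fourier inversion, $H(y)=\frac1{2\pi}\int\varphi(\xi)\frac{1-e^{-i\xi y}}{i\xi}\,d\xi$. Restricting to $|\xi|\le R^3$ changes this by at most $e^{-R}/2$. Now replace the exponential by its Taylor polynomial of degree $n-1$, where $n=R^{10}$, and take the real part. The further error is at most $R^{3n}|y|^n/n!$, whose $L^R$ norm at $y=Y$ is at most $(eR^{9/2}/\sqrt n)^n\le e^{-R}/2$. ■

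**Lemma 3:** In an $\ell$-moderate model, there are functions $\psi_b\ge0$ with $\sum_b\psi_b=1$, and polynomials $\tilde\psi_b$ of degree $\ell^{O(1)}$, such that

(a) $\psi_b(x)>0$ implies $\lambda_b(x)\ge\max_a\lambda_a(x)-3\ell^{18}$; and

(b) $\|\psi_b-\tilde\psi_b\|_4\le\exp(-\ell^{21}/5)$.

**Proof of Lemma 3:** We select a nearly best exemplar at successively finer resolutions. Put

$$N=8\ell^2,\quad k=\ell^{16},\quad \kappa=1+\tfrac1{2\ell},\quad \sigma_j=\ell^{17}\kappa^{N-j},\quad \rho_j=\ell^7\sigma_j\qquad(0\le j\le N).$$

Then $\sigma_0\ge e^{3\ell}$. For constants $G_b\in[0,2\ell]$ to be chosen, define the scores $y_b^j=\lambda_b/\sigma_j+G_b$. Say that $b$ is *$t$-close at level $j$* if $y^j_b\ge\max_ay^j_a-t$.

*Step 1: there are few near-ties.* We choose the $G_b$ so that, for every $c$, the following holds with $P_c$-probability at least $1-\exp(-\ell^{21})$:

(∗) $\mathcal G$ occurs, and at every level $j$ at most $k$ exemplars are 6-close, all within distance $\rho_j$ of $c$.

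By (1), (2), and Hoeffding's inequality, except with probability $r\exp(-\ell^{22}/128)$ we have $\lambda_c-\lambda_b\ge d(b,c)/4$ whenever $d(b,c)>\rho_N$. No exemplar with $d(b,c)>\rho_j$ is then 6-close at level $j$.

Now fix $c$ and $j$, and consider only exemplars with $d(b,c)\le\rho_j$. With $Z=X-\mathbb E_cX$, write

$$y^j_b-\lambda_c/\sigma_j=\alpha_b+\langle u_b,Z\rangle+G_b,$$

where $\alpha_b$ is constant and, by (2), $|u_b|^2\le\tau:=4\ell^{-8}$.

We approximate $Z$ by a perceptron argument. Start with $v=0$. While some $b$ has $|\langle u_b,Z-v\rangle|>1$, add $\pm u_b/\tau$ to $v$, using the sign of that inner product. Each update raises $\langle v,Z\rangle-|v|^2/2$ by at least $1/(2\tau)$. For fixed $v$, this quantity is at least $y$ with probability at most $e^{-y}$. So the probability of making $n=\ell^{14}$ updates is at most

$$(2r)^ne^{-n/2\tau}\le\exp(-\ell^{22}/9).$$

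Otherwise the procedure ends in a fixed set of at most $\exp(2\ell^{15})$ vectors, which does not depend on the $G_b$.

Draw the $G_b$ as independent standard exponentials, as in the random shifts of Miller, Peng, & Xu (2013). For fixed $v$, the probability that more than $k$ of the numbers $\alpha_b+\langle u_b,v\rangle+G_b$ lie within 8 of their maximum is at most $(1-e^{-8})^k$. To see this, condition on which $k$ are largest and on the values of the rest. The excesses of those $k$ over the next largest are then independent, and each stochastically dominates a standard exponential.

Since $r(N+1)\exp(2\ell^{15})(1-e^{-8})^k+re^{-2\ell}<1$, some choice with all $G_b\le2\ell$ avoids these events for every $c$, $j$, and $v$. Replacing $Z$ by the final $v$ changes each of the displayed scores by at most 1. Adding the failure probabilities, including that in (3), proves the claim about (∗).

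*Step 2: an exact recursion.* For $j\ge1$, let $\psi^j_b$ be the probability that $b$ maximizes $y^j_b+\xi_b$, where the $\xi_b$ are independent with distribution function $H$:

$$\psi_b^j=\int\prod_{a\ne b}H(y^j_b-y^j_a+\xi)\,dH(\xi).$$

This is a probability vector supported on the 1-close exemplars, so $\psi_b=\psi^N_b$ satisfies (a). Let $\psi^0$ put mass 1 on an exemplar with largest $G_b$. On $\mathcal G$, that exemplar is 1-close at level 0. Define

$$\Theta_b^j=\int\sum_T\prod_{a\in T}\big(H(y_b^j-y_a^j+\xi)-1\big)\,dH(\xi),$$

where $T$ ranges over sets of at most $k$ exemplars $a\ne b$ with $d(a,b)\le2\rho_j$. We claim that, on (∗),

$$\psi_b^j=\Theta_b^j\sum_{a:\,d(a,b)\le2\rho_j}\psi_a^{j-1}H(y_b^j-y_a^j+2).\tag{4}$$

First, if $b$ is 5-close, then $H(y^j_b-y^j_a+\xi)\ne1$ only for 6-close $a$. By (∗) and the triangle inequality, $\Theta^j_b$ is then the full expansion of $\psi^j_b$.

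Second, if $\psi_a^{j-1}>0$, then $a$ is 3-close at level $j$, because for every $b$,

$$y_a^j-y_b^j=\kappa(y_a^{j-1}-y_b^{j-1})-(\kappa-1)(G_a-G_b)\ge-3 .$$

Hence the sum in (4) equals 1 if $b$ is 1-close, and equals 0 unless $b$ is 5-close. If $b$ is 5-close but not 1-close, then $\Theta^j_b=\psi^j_b=0$. So (4) holds in every case.

*Step 3: polynomials.* Iterate (4) from $\psi^0$ to define functions $\hat\psi_b$ on the whole cube. They equal $\psi_b$ on (∗). Each is an average, over the integration variables, of a sum of at most $(r(r+1)^k)^N\le\exp(\ell^{20})$ products. Each product has at most $N(k+1)\le\ell^{19}$ factors of the form $H(Y)$ or $H(Y)-1$. Here $Y$ is $(\lambda_a-\lambda_{a'})/\sigma_j$ plus a constant of size at most $2\ell+2$, with $d(a,a')\le2\rho_j$.

By (2) and Lemma 1(a), $\|Y\|_q\le\ell^9\sqrt q$. This bound holds under every $P_c$, however far $c$ is from $a$ and $a'$. Obtain $\tilde\psi_b$ by replacing $H$ in each factor with the polynomial of Lemma 2 for $R=\ell^{21}$. By Hölder's inequality, each product changes by at most $2\ell^{19}e^{-R}$ in $\|\cdot\|_4$. Since $|\hat\psi_b|\le\exp(\ell^{20})$,

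$$\|\psi_b-\tilde\psi_b\|_4\le(1+e^{\ell^{20}})\big(e^{-R/4}+2\ell^{19}e^{-R}\big)\le e^{-R/5}.\quad ■$$

An *erasure average of rate $p$* is a function $f(x)=\mathbb E_I\,g_I(x_I)$, where $0\le g_I\le1$ and the random set $I$ omits each feature independently with probability $p$.

**Lemma 4:** In an $\ell$-moderate model, every erasure average of rate $p\ge1/\ell$ is within $e^{-\ell}$ in $\|\cdot\|_2$ of a polynomial of degree $\ell^{O(1)}$.

**Proof of Lemma 4:** In the $P_b$-expansion, $\hat g_I(T)=0$ unless $T\subseteq I$. By Cauchy–Schwarz, $\hat f(T)^2\le(1-p)^{|T|}\,\mathbb E_I\hat g_I(T)^2$. So the truncation $f_b$ of this expansion at degree $4\ell^{19}$ satisfies $\mathbb E_b(f-f_b)^2\le\exp(-4\ell^{18})$. Also $\|f_b\|_4\le\exp(24\ell^{20})$ by Lemma 1(b).

Wherever $\psi_b>0$, we have $P_c\le\exp(3\ell^{18})P_b$ for all $c$. Therefore

$$\Big\|f-\sum_b\tilde\psi_bf_b\Big\|_2\le\sum_b\Big(\|\psi_b(f-f_b)\|_2+\|\psi_b-\tilde\psi_b\|_4\|f_b\|_4\Big)\le r\big(e^{-\ell^{18}/2}+e^{24\ell^{20}-\ell^{21}/5}\big)\le e^{-\ell}.\quad ■$$

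**Lemma 5:** In an $\ell$-moderate model, the $P_a$-expansion of $\pi_a$ has weight at most $e^{-\ell}$ in degrees $\ell^8$ and above.

**Proof of Lemma 5:** Let $f=(1+\sum_be^{\Lambda_b-\Lambda_a})^{-1}$, where the sum includes only $b\ne a$ with $d(a,b)\le\ell^2$. Then $f-\pi_a$ lies in $[0,1]$ and is at most the sum of $e^{(\Lambda_b-\Lambda_a)/2}$ over the more distant $b$. By (1), $\mathbb E_a(f-\pi_a)^2\le e^{-\Omega(\ell^2)}$. It suffices to show that $f$ has weight $e^{-\Omega(\ell^2)}$ in degrees $n=\ell^8$ and above.

We use random blocks, following Peres (2004). Assign each feature independently and uniformly to one of $n$ blocks, and draw $X,X'$ independently from $P_a$. For $z\in\{0,1\}^n$, let $g(z)$ be the value of $f$ at the case that copies $X$ on blocks with $z_j=0$ and $X'$ on the others.

Expand $g$ under the uniform law. The contribution of $\chi_T$ to $\hat g(J)$ is the product over blocks of $(\chi_{T_j}(X)\pm\chi_{T_j}(X'))/2$, where $T_j$ is the part of $T$ in block $j$ and the sign is negative for $j\in J$. Given the blocks, these contributions are orthogonal for different $T$. Hence

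$$\mathbb E\,\hat g(J)^2=\sum_T\hat f(T)^2\Pr(J_T=J),$$

where $J_T$ is a uniformly random subset of the blocks that meet $T$. If $|T|\ge n$, then $\mathbb E|J_T|\ge n/4$, and so $\Pr(|J_T|>n/8)\ge1/7$. It now suffices to bound the expected weight of $g$ above degree $n/8$.

As a function of $z$, write $\Lambda_b-\Lambda_a=\alpha_b+\sum_j\gamma_{bj}z_j$, and put $\omega=6\ell^6$. Markov's inequality gives $\Pr(\alpha_b>\omega)\le e^{\ell-\omega}$. By (2), Hoeffding's inequality, and a union bound over signs,

$$\Pr\Big(\sum_j|\gamma_{bj}|>\omega\Big)\le2^ne^{-\omega^2/16\ell^4}\le e^{-n}.$$

Since $0\le g\le1$, we may assume that none of these events occurs.

Let $M_b\le e^{2\omega}$ be the maximum of $e^{\Lambda_b-\Lambda_a}$ over $z$, attained at $z^b$. Form a random conjunction by including each condition $z_j=z_j^b$ independently with probability $1-e^{-|\gamma_{bj}|}$. It holds at $z$ with probability $e^{\Lambda_b-\Lambda_a}/M_b$, and $\mathbb E\,2^{\text{width}}\le e^\omega$. Draw a standard exponential $\zeta$ and then, independently for each $b$, a Poisson number of such conjunctions with mean $\zeta M_b$. The probability that none holds at $z$ is

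$$\mathbb E\exp\Big(-\zeta\sum_be^{\Lambda_b-\Lambda_a}\Big)=g(z).$$

The expected number of conjunctions of width above $10\omega$ is at most $re^{3\omega}2^{-10\omega}\le e^{-\omega}$. So $g$ is uniformly within $e^{-\omega}$ of an average of CNF formulas of width $10\omega$. Since $n/\omega=\ell^2/6$, its weight above degree $n/8$ is $e^{-\Omega(\ell^2)}$. ■

**Lemma 6:** In an $\ell$-moderate model, each $\pi_a$ is within $e^{-\ell}$ in $\|\cdot\|_2$ of a polynomial of degree $\ell^{O(1)}$.

**Proof of Lemma 6:** Put $k=\ell^9$, $n=k^8$, and $\tau=1/(k^2n)$. For $0\le j\le k$, let $f_j(x)$ be the expected value of $\pi_a$ after each feature of $x$ is independently redrawn from $P_a$ with probability $p_j=1-e^{-j^2\tau}$. Thus $f_0=\pi_a$. Let

$$f=\sum_{j=1}^kc_jf_j,\qquad c_j=\prod_{1\le i\le k,\;i\ne j}\frac{i^2}{i^2-j^2},\qquad |c_j|=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le2 .$$

For $j\ge1$, $f_j$ is an erasure average of rate at least $\tau/2$. By Lemma 4, with $2/\tau$ in place of $\ell$, it suffices to prove $\|f-\pi_a\|_2\le e^{-2\ell}$.

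In the $P_a$-expansion, $\hat f(T)=\hat\pi_a(T)\sum_jc_je^{-j^2\tau|T|}$. The multiplier is at most $2k$ in size. It is also the value at 0 of the polynomial that interpolates $u\mapsto e^{-u\tau|T|}$ at $1,4,\dots,k^2$. For $|T|<n$, it therefore differs from 1 by at most $k!\,(\tau n)^k\le k^{-k}$. Lemma 5, with $k$ in place of $\ell$, now gives $\mathbb E_a(f-\pi_a)^2\le e^{-k/2}$.

If $d(a,c)\le\ell^5$, then $\mathbb E_a(P_c/P_a)^2=\mathbb E_ce^{\lambda_c-\lambda_a}\le e^{3\ell^7}$ by (2). By Cauchy–Schwarz,

$$\mathbb E_c(f-\pi_a)^2\le(2k+1)e^{3\ell^7/2-k/4}\le e^{-4\ell}.$$

Now suppose $d=d(a,c)>\ell^5$. A case drawn from $P_c$ and partly redrawn from $P_a$ still has a product law. Under that law, $\lambda_a-\lambda_c$ has mean at most $-(1-p_j)d/2+3\ell p_jd\le-d/3$. Since $\pi_a\le\min\{1,e^{\ell+\lambda_a-\lambda_c}\}$, Hoeffding's inequality gives, for $0\le j\le k$,

$$\mathbb E_cf_j^2\le\mathbb E_cf_j\le e^{\ell-d/4}+e^{-d/(1152\ell^2)}\le e^{-\ell^2}.$$

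Again $\mathbb E_c(f-\pi_a)^2\le e^{-4\ell}$. ■

We next obtain one-sided approximations by squaring, an idea used for DNF formulas by Bazzi (2009).

**Lemma 7:** In an $\ell$-moderate model, there are polynomials $\pi_a^+$ of degree $\ell^{O(1)}$ such that $\pi_a^+\ge\pi_a$ everywhere and $\Gamma=\sum_a\pi_a^+-1$ satisfies $\|\Gamma\|_1\le e^{-\ell}$. In particular, $\pi_a^+-\Gamma\le\pi_a\le\pi_a^+$.

**Proof of Lemma 7:** Put $A=e^{6\ell}$. For each pair $a,b$, write $z=\Lambda_a-\Lambda_b$ and $d=d(a,b)$. We first find a polynomial $K_{ab}$ such that

$$K_{ab}\ge(1-1/A)\min\{e^z,A\},\qquad \mathbb E_b(K_{ab}-e^z)_+\le1/A.\tag{5}$$

If $d\le\ell^4$, take the Taylor polynomial of $e^z$ of degree $n=2\ell^{13}$. It is at least $e^z$ for $z\le0$, is at least $(1-1/A)e^z$ on $[0,6\ell]$, and increases for $z\ge0$. It exceeds $e^z$ by at most $|z|^{n+1}/(n+1)!$. By (2), $\|z\|_q\le\ell^6\sqrt q$, so the mean excess is at most $(e\ell^6/\sqrt{n+1})^{n+1}\le1/A$.

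If $d>\ell^4$, put $\bar z=\mathbb E_bz\le\ell-d/2$, and take

$$K_{ab}=e^{-d/5}+A\big(4(z-\bar z)/d\big)^{2\ell}.$$

The first term is at least $e^z$ when $z\le\bar z+d/4$, and otherwise the second is at least $A$. By (2) and Lemma 1(a), $\mathbb E_bK_{ab}\le e^{-d/5}+A(23/\sqrt\ell)^{2\ell}\le1/A$. This proves (5).

Apply Lemma 6 with $2\ell^{15}$ in place of $\ell$, and adjust one approximation so that they sum to 1. This gives polynomials $h_b$ with $\sum_bh_b=1$ and $\|h_b-\pi_b\|_2\le\exp(-\ell^{15})$. With $\gamma=(1+r/A)/(1-1/A)$, inequality (5) gives $\sum_b1/K_{ab}\le\gamma/\pi_a$. By Cauchy–Schwarz,

$$1=\Big(\sum_bh_b\Big)^2\le\frac{\gamma}{\pi_a}\sum_bh_b^2K_{ab}.$$

So $\pi_a^+=\gamma\sum_bh_b^2K_{ab}$ is at least $\pi_a$ everywhere.

Since $\pi_b^2e^z=\pi_a\pi_b$ and $\pi_b^2P\le P_b$, (5) also gives

$$\mathbb E_P\,\pi_b^2K_{ab}\le\mathbb E_P\,\pi_a\pi_b+1/A.$$

Replacing $\pi_b$ by $h_b$ on the left costs at most a further $1/A$. On $\mathcal G$, this is because $K_{ab}\le\exp(6\ell^{14})$. Off $\mathcal G$, it follows from (3) and Hölder's inequality: we have $\mathbb E_bK_{ab}\le e^\ell+1$, so Lemma 1(b) bounds both $\|K_{ab}\|_8$ and $\|h_b\|_8$ by $\exp(\ell^{O(1)})$.

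Summing over $a$ and $b$ gives $\mathbb E_P\Gamma\le\gamma(1+2r^2/A)-1\le e^{-3\ell}$. The lemma follows because $\Gamma\ge0$ and $P_c\le e^\ell P$. ■

**Lemma 8:** In an $\ell$-moderate model, there is a polynomial $Q$ of degree $\ell^{O(1)}$ with $Q\le\log F$ everywhere and $\|\log F-Q\|_1\le e^{-\ell}$.

**Proof of Lemma 8:** We bound from below each term of the identity

$$\log F=\sum_a\pi_a\Lambda_a+\sum_a(-\pi_a\log\pi_a),$$

always applying Lemma 7 with $10\ell$ in place of $\ell$.

First, $\pi_a\Lambda_a\ge\pi_a^+\Lambda_a-\Gamma(1+\Lambda_a^2)$, with a loss of at most $2\Gamma(1+\Lambda_a^2)$. On $\mathcal G$ we have $1+\Lambda_a^2\le e^{5\ell}$, and off $\mathcal G$ we use (3) and Lemma 1(b) as before. The total mean loss is at most $3e^{-4\ell}$.

Second, let $\pi_a^\tau=\pi_a/(\pi_a+\tau(1-\pi_a))$. This is the posterior of $a$ when every other weight is multiplied by $\tau$. Direct integration gives

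$$-\pi_a\log\pi_a=\int_0^1\frac{\pi_a(1-\pi_a)}{\pi_a+\tau(1-\pi_a)}\,d\tau=\int_0^1\frac{\pi_a^\tau-\pi_a}{1-\tau}\,d\tau .$$

The integrand is decreasing and lies in $[0,1]$. So, with $n=\lceil e^{3\ell}\rceil$, the sum $\sum_{j=1}^{n-1}(\pi_a^{j/n}-\pi_a)/(n-j)$ is a lower bound with error at most $1/n$. Each reweighted model is $10\ell$-moderate. Use Lemma 7 to bound $\pi_a^{j/n}$ from below and $\pi_a$ from above. The total mean loss in this second part is at most $r/n+2rne^{-10\ell}\le2e^{-2\ell}$. ■

The last lemma handles very distant exemplars. Its interpolation step adapts the partial identification argument of Wigderson & Yehudayoff (2016).

**Lemma 9:** Let $L$ be sufficiently large, $2\le r\le e^L$, and $\Delta\ge e^{L^3}$, and let $n\le e^L$ be a positive integer. Suppose that every exemplar in a set $\mathcal C$ is at distance at least $\Delta$ from every exemplar outside it. Then some polynomial $\Psi$ of degree $O(n\log r)$ satisfies $(\mathbb E_c|\Psi-\mathbf 1[c\in\mathcal C]|^8)^{1/8}\le\Delta^{-n}$ for all $c$.

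**Proof of Lemma 9:** Discard features with $\mu_i=0$, and put $\Delta'=\Delta/r^2$. While some pair has distance in $(0,\Delta')$ on the remaining features, discard the features on which that pair differs. Each pair is used at most once, so the discarded $\mu_i^2$ total less than $\Delta$. Merge exemplars that now coincide. No merger crosses the boundary of $\mathcal C$, and all remaining distances are at least $\Delta'$.

Put $k=\lceil3\log r\rceil$. For each pair $a,b$, independently draw $k$ features on which they differ, with probabilities $\mu_i^2/d(a,b)$. There are $A\le kr^2$ draws. Condition on their being distinct, which has probability at least $1-A^2/\Delta'\ge1/2$.

Consider products of $t\ge0$ factors $y_i-\beta$, with $\beta\in\{-1,0,1\}$ and distinct drawn features $i$. The *support* of a product is the set of exemplars at which it is nonzero. Call the product *admissible* if its support has size at most $r(2/3)^t$. If the support is nonempty, this forces $t<k$. For each $a$, choose an admissible $\phi_a$ whose support contains $a$ and is as small as possible.

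Suppose that $b\ne a$ is in the support of $\phi_a$. Some drawn feature $i$ that $\phi_a$ does not use separates $a$ from $b$. Let $\beta$ be a most frequent value of that feature on the support. Multiplying by $y_i-\beta$ removes at least a third of the support, so the new product is admissible. By minimality it vanishes at $E_a$, and hence it does not vanish at $E_b$. The support of $\phi_b$ is therefore at most two thirds as large as that of $\phi_a$.

It follows that the recursion

$$\iota_a=\frac{1}{\phi_a(E_a)}\Big(\phi_a-\sum_{b\ne a}\phi_a(E_b)\,\iota_b\Big)$$

has depth at most $k$. It defines multilinear polynomials of degree less than $k$ with $\iota_a(E_c)=\mathbf 1[a=c]$. Since $|\phi_a(E_a)|\ge1$, their coefficients have absolute sum at most $(2^k(r+1))^{k+1}=e^{O(L^2)}$.

Average $\sum_{a\in\mathcal C}\iota_a$ over the draws, and call the result $\sum_Tc_T\prod_{i\in T}y_i$. Let $p_i$ be the expected number of draws of feature $i$ before conditioning. A set $T$ is drawn with conditional probability at most $2\prod_{i\in T}p_i$. Thus

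$$|c_T|\le e^{O(L^2)}\prod_{i\in T}p_i,\qquad \sum_ip_i=A,\qquad p_i\le A\mu_i^2/\Delta'.$$

Let $Y(x)$ be the value of this polynomial at $y_i=x_i/\mu_i$. Under $P_c$ we have $y_i=E_c(i)+Z_i/\mu_i$. As a polynomial in $Z$, then, $Y$ has constant term $\mathbf 1[c\in\mathcal C]$, and its coefficient on a set $U$ is at most $e^{O(L^2)}(1+A)^k\prod_{i\in U}(p_i/\mu_i)$ in size. Since $\sum_i(p_i/\mu_i)^2\le A^2/\Delta'$, the squares of the nonconstant coefficients sum to at most $e^{O(L^2)}/\Delta$.

Put $M=4n$ and $q=8(2M+1)$. By Lemma 1(a), $Y-\mathbf 1[c\in\mathcal C]$ has $L^q(P_c)$ norm at most $\Delta^{-1/3}$. Take $\Psi=V(Y)$, where

$$V(y)=\sum_{j>M}\binom{2M+1}{j}y^j(1-y)^{2M+1-j}.$$

We have $1-V(y)=V(1-y)$ and $|V(y)|\le2^{2M+1}|y|^{M+1}(1+|y|)^M$. Hölder's inequality bounds the $L^8$ error by $2^{3M+1}\Delta^{-(M+1)/3}\le\Delta^{-n}$. ■

We can now treat an arbitrary exemplar model. Let $L$ be $\lceil\log(r/\varepsilon)\rceil$ plus a large absolute integer constant.

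*Preparing the model.* A feature with the same law under all exemplars is independent of the other features and needs only a first-order term, so we remove it. For each remaining feature, let $d_i>0$ be the least distance between two exemplars that differ on it. Assigning each feature to a minimizing pair shows that

$$\sum_i\mu_i^2/d_i\le r^2/2.\tag{6}$$

Replace $w_a$ by $(1-\varepsilon/4)w_a+\varepsilon/(4r)$. Replace $\mu_i$ by $\min\{\mu_i,1-\nu_i\}$, where $\nu_i=\varepsilon/(4r^2(1+d_i))$. Only features with $\mu_i>1/2$ change, and their $\nu_i$ sum to at most $\varepsilon/2$ by (6). So the original distribution is pointwise at most $e^\varepsilon$ times the new one. Distances shrink by at most a factor of 4. With all notation now referring to the new model, we have (6) together with

$$w_a\ge e^{-2L},\qquad 1-\mu_i\ge e^{-3L}/(1+d_i).$$

It suffices to find a polynomial $Q$ of the required degree with

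$$Q\le\log F\ \text{ everywhere},\qquad \mathbb E_P(\log F-Q)\le\varepsilon.\tag{7}$$

Indeed, $\sum_xe^{Q(x)}\le2^m$, so the divergence of the original distribution from $S\propto e^Q$ is then at most $\varepsilon+e^\varepsilon\varepsilon\le3\varepsilon$, and we can rescale $\varepsilon$.

*Separating the scales.* Put $\Delta_0=e^{L^3}$ and $I_0=\{i:d_i\le\Delta_0\}$. Let $\Delta_1<\dots<\Delta_J$ be the larger values of $d_i$, where $J\le r^2$, and let $I_j=\{i:d_i=\Delta_j\}$. By (6), the restriction of the model to $I_j$ is $\lceil2\log\Delta_j\rceil$-moderate for every $j\ge0$. If $J=0$, Lemma 8 gives (7). Assume $J\ge1$.

For $j\ge1$, place two exemplars in the same *$j$-class* if they agree on $I_j\cup\dots\cup I_J$. Different $j$-classes are at distance at least $\Delta_j$. For $j<J$, each $j$-class $\mathcal C$ lies in one $(j+1)$-class $\mathcal C^+$.

Let $\lambda_a^j$ be the part of $\lambda_a$ contributed by $I_j$. For $j\ge1$, it depends only on the $j$-class of $a$. For a 1-class $\mathcal C$, put $F_{\mathcal C}=\sum_{a\in\mathcal C}w_ae^{\lambda_a^0}$. After normalizing these weights, Lemma 8 gives a polynomial $Q_{\mathcal C}\le\log F_{\mathcal C}$ of degree $L^{O(1)}$, with mean error at most $1/\Delta_0$ under each $P_c$, $c\in\mathcal C$.

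Define $h^1_{\mathcal C}=\lambda^1_{\mathcal C}+Q_{\mathcal C}$, and $h^j_{\mathcal C}=\lambda^j_{\mathcal C}$ for $j\ge2$. By (3) and Lemma 1(b), applied to the restricted models with all $r$ exemplars, there is an integer $n=L^{O(1)}$ such that $\|h^j_{\mathcal C}\|_8\le\Delta_j^n$ for all $j$ and $\mathcal C$.

Let $g_a$ be the sum of the $h^j_{\mathcal C}$ over the classes containing $a$, one at each level. Then $g_a\le\log F$ everywhere. Using $\log(1+\sum t_b)\le\sum\sqrt{t_b}$ and (1), we also have

$$\mathbb E_c(\log F-g_c)\le\Delta_0^{-1}+re^{L-\Delta_0/8}\le\varepsilon/2.\tag{8}$$

*Assembling the polynomial.* By Lemma 9, choose polynomials $\Psi^j_{\mathcal C}$ that approximate membership in each $j$-class with $L^8$ error at most $\Delta_j^{-10n}$. Put $\eta_j=\Delta_j^{-3n}$, and define

$$B_j=\sum_{1\le i\le j}\sum_{\mathcal C}\big(1+(\Psi^i_{\mathcal C})^2\big)\big(1+(h^i_{\mathcal C})^2\big),$$

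$$R_j=\Big(\sum_{\mathcal C}\Psi^j_{\mathcal C}-1\Big)^2+\sum_{\mathcal C}\big(\Psi^j_{\mathcal C}(1-\Psi^j_{\mathcal C})\big)^2+\sum_{\mathcal C}\big(\Psi^j_{\mathcal C}(1-\Psi^{j+1}_{\mathcal C^+})\big)^2 .$$

Each sum runs over the classes of the indicated level, and the last sum is omitted for $j=J$. Set

$$Q=\sum_{j=1}^J\sum_{\mathcal C}\Psi^j_{\mathcal C}h^j_{\mathcal C}-\sum_{j=1}^J\big(2\eta_j+R_j/\eta_j^2\big)B_j .$$

This polynomial has degree $L^{O(1)}$.

Fix a case $x$. If $R_j\le\eta_j^2$, then one $\Psi^j_{\mathcal C}$ is within $2\eta_j$ of 1 and the others are within $2\eta_j$ of 0. If this holds at consecutive levels, the last sum in $R_j$ forces the selected classes to be nested.

Let $j^*$ be the largest level with $R_j>\eta_j^2$, or 0 if there is none. Choose an exemplar $a$ that lies in all the selected classes above $j^*$, and compare the first double sum in $Q$ with $g_a$. Each level $j>j^*$ contributes a difference of at most $2\eta_jB_j$. If $j^*\ge1$, the remaining levels together contribute at most $B_{j^*}$, since $(1+|\Psi|)|h|\le(1+\Psi^2)(1+h^2)$. The subtracted terms cover both amounts, so $Q(x)\le g_a(x)\le\log F(x)$.

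Finally, Hölder's inequality gives

$$\|B_j\|_2\le6r^3\Delta_j^{2n},\qquad \|R_j\|_2\le9r^2\Delta_j^{-20n},\qquad \mathbb E_c\big|(\Psi^j_{\mathcal C}-\mathbf 1[c\in\mathcal C])\,h^j_{\mathcal C}\big|\le\Delta_j^{-9n}.$$

Hence $\mathbb E_c(g_c-Q)\le O(r^7)/\Delta_0\le\varepsilon/2$ for every $c$. Together with (8), this proves (7) and the first assertion of the theorem.

Under the separation hypothesis, with $C$ large, $I_0$ is empty. We may then take $Q_{\mathcal C}$ to be the constant $\log F_{\mathcal C}$, and $n$ to be an absolute constant. The $h^j_{\mathcal C}$ are affine and the $\Psi^j_{\mathcal C}$ have degree $O(\log r)$, so $Q$ has degree $O(\log r)$. ■

**Proof of Corollary 1:** If $P'$ and $P$ have the same marginals of order at most $D$, and $S$ is a normalized model of order $D$, then $\mathbb E_P\log S=\mathbb E_{P'}\log S\le-\mathrm{Ent}(P')$. So

$$\mathrm{KL}(P\|S)\ge\mathrm{Ent}(P')-\mathrm{Ent}(P).\tag{9}$$

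Now apply Theorem 1. ■

**Proof of Corollary 2:** Apply Theorem 1 to each category with $\varepsilon=\eta^2/(NK)$, and scale $S_y$ to have the same total as $F_y$. The joint laws of $(x,y)$ proportional to $F_y(x)$ and to $S_y(x)$ then have divergence at most $\varepsilon$. By the chain rule, the divergence between the response distributions has $\bar P$-mean at most $\varepsilon$. It is nonnegative at every case, so each trial contributes at most $K\varepsilon$ to the divergence between the laws of the data. The total is at most $\eta^2$, and Pinsker's inequality finishes the proof. ■

### Proofs of Limitation Theorems

**Proof of Theorem 2:** (i) Take the $2^k$ strings of even parity on $k+1$ bits, with equal weights, and repeat each bit $n$ times. Let $P'$ be the corresponding model with all $2^{k+1}$ strings. Any $k$ features miss some bit, so $P$ and $P'$ have the same marginals of order $k$. They also have the same entropy conditional on the exemplar. As $n\to\infty$, the exemplar can be recovered with vanishing error, so $\mathrm{Ent}(P')-\mathrm{Ent}(P)\to\log2$. Apply (9).

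(ii) Use $N$ blocks of $k$ features, and let $z_j$ be the product of the features in block $j$. For each block, take all fragments defined exactly on that block and having $z_j=1$. Use equal weights, and choose a common $\mu_i=\mu$ with $\mu^k=1/2$. Then

$$F=2^mP=1+\frac1{2N}\sum_jz_j\in[1/2,3/2].$$

Let $\chi=\prod_jz_j$, and let $\beta$ be the uniform mean of $\chi\log F$. Then $|\beta|\le\log2$. The mean value theorem for $N$-th differences gives $|\beta|\ge(N-1)!/(3N)^N\ge e^{-3N}$.

The distribution $P'=2^{-m}(F-\beta\chi/4)$ has the same marginals as $P$ below order $kN$. Bounding $\mathrm{KL}(P'\|P)$ by the chi-square divergence, which is at most $\beta^2/8$, we obtain

$$\mathrm{Ent}(P')-\mathrm{Ent}(P)=\beta^2/4-\mathrm{KL}(P'\|P)\ge\beta^2/8\ge e^{-9N}.$$

Apply (9). ■

**Proof of Theorem 3:** (i) Let every exemplar be "all present." Choose its attention parameters so that it produces each feature with probability $q_a$, where $q_1,\dots,q_r$ are equally spaced in $(1/2,1)$. Take $w_a=1/r$.

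Adding a small multiple of $(-1)^a\binom{r-1}{a-1}$ to $w_a$ preserves all marginals of order $r-2$. The binary entropy function $h$ has a strictly negative $(r-1)$-th derivative on $(1/2,1)$, so one sign of this perturbation raises $\sum_aw_ah(q_a)$ by some $c>0$. The entropy of any such mixture lies between $m\sum_aw_ah(q_a)$ and that number plus $\log r$. Apply (9).

(ii) Let $h_0$ be the entropy of one feature given the exemplar. Then $\mathrm{Ent}(P)\le mh_0+\log2$. Since $k$ features never determine the exemplar, strict concavity gives

$$\mathrm{Ent}(X_{k+1}\mid X_1,\dots,X_k)=h_0+c$$

for some $c>0$. By exchangeability,

$$\mathrm{KL}(P\|B)\ge\sum_i\mathrm{Ent}(X_i\mid\text{parents of }X_i)-\mathrm{Ent}(P)\ge cm-\log2 .$$

(iii) Here $F(x)\propto\cosh(\theta\sum_ix_i)$, with $\theta=-\frac12\log s$. Suppose that a polynomial $Q$ is everywhere within $\gamma$ of $\log\cosh(\theta\sum_ix_i)$. Fix an integer $A$ with $\theta A\ge3(\theta+1+\gamma)$, and let $n$ be the largest odd integer with $A(n+1)\le m$.

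Substitute $A$ copies of each of the bits $z_0,\dots,z_n$ for features, and fix the remaining features so that they sum to 0 or 1. Then $Q$ is within $\theta+1+\gamma$ of $\theta A\,|z_0+\dots+z_n|$. Therefore

$$\frac{Q|_{z_0=1}-Q|_{z_0=-1}}{2\theta A}$$

is everywhere within $1/3$ of the majority function of $z_1,\dots,z_n$. Every polynomial with that property has degree $\Omega(n)$ (Paturi, 1992), so $Q$ has degree at least $cm$. ■
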